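# Benign overfitting beyond convexity: exact risk curves for concave penalized interpolation with Gaussian features at large overparametrization

Claude

*Autonomous unpublished manuscript*

## Abstract

A model with many more parameters $p$ than measurements $m$ can fit noisy data exactly, and the penalty that selects the fit decides how well it generalizes. Exact risk curves are known for the $l_2$ and $l_1$ penalties. We compute them for the global minimizer of any separable concave penalty that satisfies a mild integrability condition at zero. The setting is linear regression with i.i.d. Gaussian features and Gaussian noise of fixed variance, in the limit $p/m\to\infty$ with $\log p=o(m)$. The generalization error (*GE*) is determined by a one-dimensional minimization.

The formula has two consequences. First, for signals with $o(m/\log(p/m))$ nonzero entries, the limiting risk always lies between one and two times the noise variance. It equals the noise variance exactly when the penalty lies above the minimax concave penalty (MCP) that has the same slope at zero and saturates at the universal threshold. Second, for random signals with of order $m/\log(p/m)$ nonzero entries, MCP interpolation with a suitably placed knee attains the Bayes risk, outside a countable set of noise levels.

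## 1 Introduction

Mitra [1] introduced Misparametrized Sparse Regression (MiSpaR) to separate the point where a model interpolates from the point where it generalizes. Using random matrix theory and the cavity method, he found that $l_2$ and $l_1$ penalized interpolation share an overfitting peak but differ sharply beyond it. The $l_1$ fit generalizes over a window of overparametrization $\mu=p/m$ that is exponentially wide in the inverse sparsity. Both fits are as poor as the zero predictor when $\mu\to\infty$. He concluded that generalization depends on the penalty, and that interpolation has to be studied for different penalties. This leaves two questions. Which penalties fit noise harmlessly, and how wide can the window be made?

Later work has concentrated on norms. Li and Wei [2] established the $l_1$ risk curve rigorously. Wang, Donhauser and Yang [3] showed that its excess risk for very sparse signals decays as $\sigma^2/\log\mu$. Other norms are treated in [4–7]. The penalties designed to improve on $l_1$, such as $l_q$ with $q<1$, SCAD [8] and MCP [9], are concave, and the convex duality behind these analyses does not apply to them. For their global minimizers there are one-sided bounds [10, 11] and replica predictions [12]. Here we answer both questions for the class of concave penalties, at large overparametrization.

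Several ingredients of the proof have earlier sources. Splitting the coordinates into a signal block and a noise-fitting block is standard [4, 7]. Our upper bound runs matching pursuit [13], in the spirit of successive encoding for sparse regression codes [14], and is a sharp form of the quotient property in [10]. The lower bound uses the nested entropy constraints of Derrida's generalized random energy model [15], and leads to a functional resembling that of Crisanti and Sommers [16]. The step that closes the argument is to take the multipliers for these constraints from the half-quadratic majorants [17] of the penalty.

### 1.1 Summary of Results

All statements assume Gaussian features and noise, fixed $\sigma>0$, a signal of bounded norm, $\mu\to\infty$, $\log p=o(m)$, and a penalty satisfying (A3) below.

1. Let $h(g)$ be the threshold of the proximal map of $g$ times the penalty. The risk of every global minimizer is $\int_0^g h(\gamma)^2\,d\gamma/\gamma+o(1)$, where $g$ nearly minimizes an explicit function of one variable (Theorem 1).
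2. For signals with $o(m/\log\mu)$ nonzero entries, the limiting risk lies in $[\sigma^2,2\sigma^2]$. It equals $\sigma^2$ if and only if the penalty has finite slope at zero and dominates the MCP with that slope and with its knee at $\sigma\sqrt{2\log\mu/m}$ (Corollary 2).
3. In MiSpaR the risk curve depends on overparametrization through the number of nonzero coefficients times $\log\mu/m$. When this quantity diverges, the limiting GE lies in $[1,2]$ and can exceed that of the zero predictor (Corollary 3).
4. When that quantity has a finite positive limit, a suitably tuned MCP interpolator is asymptotically optimal among all estimators that do not know which features are relevant, for all but countably many $\sigma$ (Theorem 4).

We do not treat fixed $\mu$, and so say nothing new about the peak itself. The results concern global minimizers, and we make no claim that these can be computed efficiently.

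## 2 Model: Misparametrized Sparse Regression with a Concave Penalty

### 2.1 Generative Model

We observe $X\in\mathbb R^{m\times p}$ and $y=X\beta+\sigma z$, where $X$ and $z$ have independent $N(0,1)$ entries. Write $|\cdot|$ for the Euclidean norm, $X_j$ for a column and $X_I$ for a set of columns. Put
$$\mu=p/m,\qquad L=\log\mu,\qquad N=m/L .$$
We consider sequences of problems satisfying:

* **(A1)** $\mu\to\infty$, arbitrarily slowly, and $\log p=o(m)$. Thus $N\to\infty$ and $N=o(m)$.
* **(A2)** $\sigma>0$ is fixed and $|\beta|\le C$.

In MiSpaR, $n\le p$ of the features belong to the generative model and the others have no effect. Each of the $n$ coefficients is independently $0$ with probability $1-\rho$, and $B_j/\sqrt{\rho n}$ otherwise. The $B_j$ are copies of a fixed variable $B$ with $EB^2=1$. The signal power is therefore normalized to one, and our $\sigma^2$ is the ratio $\sigma^2/\rho$ of [1]. With $\alpha=m/n$, define the *load*
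$$t_m=\frac{\rho n}{N}=\frac{\rho}{\alpha}\log\mu .$$

### 2.2 Inference Model

The interpolator is any global minimizer
$$\hat\beta\in\operatorname*{argmin}_{Xb=y}\ \mathcal P(b),\qquad \mathcal P(b)=\frac1N\sum_jV\big(\sqrt N|b_j|\big).$$
Coefficients are thus measured in units of $\sqrt{\log\mu/m}$. For $V(x)=x^q$ the unit is immaterial. We assume:

* **(A3)** $V:[0,\infty)\to[0,\infty)$ is fixed, continuous, concave and not identically zero, with $V(0)=0$ and $\int_0^1V(x)\,dx/x<\infty$.

A minimizer exists, because on each orthant we minimize a nonnegative concave function over a polyhedron containing no line. The function $V$ is nondecreasing and subadditive, $V(x)/x$ is nonincreasing, and
$$V(1)\min(x,1)\le V(x)\le V(1)(1+x).$$
Write $\kappa=V'(0+)\in(0,\infty]$. The MCP with knee $\omega$ is
$$M_\omega(x)=x-\frac{x^2}{2\omega}\quad(x\le\omega),\qquad M_\omega(x)=\frac\omega2\quad(x\ge\omega).$$

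The prediction risk and the generalization error, given the training data, are
$$R(b)=\sigma^2+|b-\beta|^2,\qquad GE=\frac{R(\hat\beta)}{\sigma^2+|\beta|^2}.$$
Limits of these quantities are in probability, uniformly over the choice of minimizer.

## 3 Risk Curves

### 3.1 Concave Risk Curves: Formulae

For $g>0$ define
$$e_g(y)=\min_{x\in\mathbb R}\big\{(x-y)^2+2gV(|x|)\big\},\qquad h(g)=\inf_{x>0}\Big\{\frac{gV(x)}x+\frac x2\Big\}.$$
We have $e_g(y)=y^2$ exactly when $|y|\le h(g)$, so $h(g)$ is the threshold below which the proximal map of $gV$ returns zero. It is an increasing bijection of $(0,\infty)$ (Lemma 5). Let $g(D)$ be the solution of $h(g)^2=2D$, and put
$$W(g)=\int_0^g\frac{h(\gamma)^2}{4\gamma^2}\,d\gamma,\qquad \mathcal R(g)=\int_0^g\frac{h(\gamma)^2}{\gamma}\,d\gamma,$$
$$\Phi_m(g)=\frac1{2g}\Big[\sigma^2+\frac1N\sum_je_g\big(\sqrt N\beta_j\big)\Big]+W(g).$$

**Theorem 1.** *Assume (A1)–(A3) and fix $\varepsilon>0$. With probability tending to one, every minimizer $\hat\beta$ satisfies $|\mathcal P(\hat\beta)-\min\Phi_m|\le\varepsilon$, and there is a $g$ with*
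$$\Phi_m(g)\le\min\Phi_m+\varepsilon,\qquad |R(\hat\beta)-\mathcal R(g)|\le\varepsilon .$$

The proof splits $\hat\beta$ into a signal part, whose risk is $D=h(g)^2/2$, and a part that fits the residual. The second part raises the risk from $D$ to $\mathcal R(g(D))$. Some examples follow by direct substitution.

| Penalty $V(x)$ | $h(g)$ | $\mathcal R(g(D))$ |
|---|---|---|
| $x$ | $g$ | $D$ |
| $x^q$, $0<q<1$ | const $\cdot\,g^{1/(2-q)}$ | $(2-q)D$ |
| $M_\omega(x)$ | $\min(g,\sqrt{\omega g})$ | $\max(D,\,2D-\omega^2/2)$ |
| $\min(x,\omega)$ | $\min(g,\sqrt{2\omega g})$ | $\max(D,\,2D-2\omega^2)$ |

#### 3.1.1 Very sparse signals

**Corollary 2.** *Assume (A1)–(A3), and let $\beta$ have $o(N)$ nonzero entries. Then*
$$R(\hat\beta)\to\mathcal R(g(\sigma^2))\in[\sigma^2,2\sigma^2].$$
*The limit equals $\sigma^2$ if and only if*
$$\kappa<\infty\quad\text{and}\quad V(x)\ge\kappa\,M_{\sqrt2\sigma}(x)\ \text{ for all }x>0 .$$

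So the MCP is the exact boundary between benign overfitting and tempered overfitting, in the terminology of [18]. For instance, $\log(1+x/\omega)$ is benign if and only if $\omega\ge\sqrt2\sigma$.

#### 3.1.2 MiSpaR

For $0<t<\infty$, and for $t=\infty$, let
$$\Phi^{t}(g)=\frac{\sigma^2+t\,Ee_g(B/\sqrt t)}{2g}+W(g),\qquad \Phi^\infty(g)=\frac{\sigma^2+1}{2g}+W(g).$$

**Corollary 3.** *In MiSpaR, assume (A1), (A3), $\sigma>0$ fixed and $t_m\to t\in(0,\infty]$. If $\Phi^t$ has a unique minimizer $g_*$, then*
$$GE\to\frac{\mathcal R(g_*)}{1+\sigma^2}.$$
*For each finite $t$, the minimizer is unique for all but countably many $\sigma$. For $t=\infty$ it is $g(1+\sigma^2)$, and the limit lies in $[1,2]$.*

The case $t=\infty$ includes fixed $\rho,\alpha$ with $\mu\to\infty$. The $l_1$ penalty then gives $GE\to1$, as found in [1]. The table shows that other penalties can do strictly worse than the zero predictor.

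### 3.2 Concave Risk Curves: Derivation

#### 3.2.1 The threshold function

Let $\tau(D)=1/(2g(D))$ and $U(D)=\int_0^D\tau$. We will see that $U(D)$ is the least penalty needed to fit a residual of variance $D$.

**Lemma 5.**

1. *The function $h$ is a concave increasing bijection of $(0,\infty)$. The ratio $h(g)/\sqrt g$ is nondecreasing. The ratio $h(g)/g$ is nonincreasing and tends to $\kappa$ as $g\to0$.*
2. *With $H=\sqrt{2D}$,*
$$\tau(D)=\inf_{0<x<H}\frac{V(x)}{x(2H-x)} .\tag{1}$$
3. *The function $U$ is finite, concave and unbounded, and*
$$U(D)=\min_{g>0}\Big\{\frac D{2g}+W(g)\Big\},\tag{2}$$
*with unique minimizer $g(D)$. Also $W(g)\to\infty$ as $g\to\infty$.*

*Proof.* As an infimum of increasing affine functions, $h$ is concave and nondecreasing, and $h(0+)=0$. The lower bound on $V$ gives $h(g)\ge\min\{gV(1),\sqrt{2gV(1)}\}$. Hence $h$ is positive and unbounded, and therefore strictly increasing. The same bound gives $W(\infty)=\infty$.

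For $\gamma<g$, replacing $x$ by $x\sqrt{\gamma/g}$ in the infimum gives $h(\gamma)\le\sqrt{\gamma/g}\,h(g)$. Also $h(g)/g=\inf_x\{V(x)/x+x/(2g)\}$ increases to $\kappa$ as $g\downarrow0$. This proves part 1.

We have $h(g)\ge H$ if and only if $V(x)\ge x(2H-x)/(2g)$ for all $x>0$. Since $V$ is continuous and nondecreasing, it suffices to check $x<H$. This gives (1).

By (1), $V(H)/(2H^2)\le\tau(D)\le V(H)/H^2$. Since $dD=H\,dH$, (A3) makes $U$ finite, and $U(\infty)=\infty$. It is concave because $\tau$ decreases. Computing the area under $\tau$ by horizontal slices gives $U(D)=D\tau(D)+W(g(D))$. Finally, the function minimized in (2) has derivative $(h(g)^2/2-D)/(2g^2)$. ∎

#### 3.2.2 Properties of the design

Let $T$ index the $\lceil\sqrt{mN}\rceil$ largest entries of $\beta$ in modulus. Then
$$|T|=o(m),\qquad \sqrt N\,\|\beta_{T^c}\|_\infty\le CL^{-1/4}\to0.\tag{3}$$
Put $r_0^2=\sigma^2+|\beta_{T^c}|^2$ and $\zeta=(X_{T^c}\beta_{T^c}+\sigma z)/r_0$. Let $\zeta'$ be an independent standard Gaussian vector, and define
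$$\tilde X=X_{T^c}+(\zeta'-\zeta)\beta_{T^c}^\top/r_0 .$$
This resamples the component of the Gaussian matrix $[X_{T^c},z]$ along the unit vector $(\beta_{T^c},\sigma)/r_0$. So $\tilde X$ is a standard Gaussian matrix independent of $(X_T,\zeta)$. Let $F_0$ be the span of $\zeta$ and the columns of $X_T$.

**Lemma 6.** *There are events of probability tending to one on which the following hold, for all fixed rational $K,\delta>0$ and integers $S$. The $o(1)$ terms are uniform over the vectors and sets involved.*

* **(E1)** *For every $w\in\mathbb R^m$, $\max_{j\notin T}|\langle X_j,w\rangle|\ge(1-o(1))\sqrt{2L}\,|w|$.*
* **(E2)** *If $|I|\le\lceil KN\rceil$, the singular values of $X_I/\sqrt m$ lie within $\sqrt{2K}+o(1)$ of $1$, and exceed a constant $c_K>0$. If also $I\subset T^c$, then $\|\tilde X_I-X_I\|=o(\sqrt m)$.*
* **(E3)** *Let $I_1,\dots,I_S\subset T^c$ be disjoint sets of size $d=\lceil\delta N\rceil$. Let $F_s$ be spanned by $F_0$ and the columns of $\tilde X_{I_1},\dots,\tilde X_{I_s}$. Put $\xi_s=\|\Pi_{F_{s-1}}\tilde X_{I_s}\|/\sqrt m$, where $\Pi$ denotes orthogonal projection. Then*
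$$\xi_1^2+\dots+\xi_s^2\le2\delta s+o(1)\qquad(s\le S).$$
* **(E4)** *The singular values of $[X_T,\zeta]/\sqrt m$ are $1+o(1)$.*

*Proof.* By a diagonal argument it suffices to treat fixed parameters. We use the following bounds [19]. For a standard Gaussian $a\times b$ matrix with $a\ge b$, each of the events $s_{\max}>\sqrt a+\sqrt b+u$ and $s_{\min}<\sqrt a-\sqrt b-u$ has probability at most $e^{-u^2/2}$. This gives (E4). We also use
$$\log\binom p{\lceil KN\rceil}\le\lceil KN\rceil\log\frac{e\mu L}{K}=(K+o(1))m.\tag{4}$$

*(E2).* The first claim follows from (4) and a union bound. For the second, a fixed unit vector $v$ satisfies $P(|Xv|\le\epsilon\sqrt m)\le(\epsilon\sqrt e)^m$. Take $\epsilon=e^{-K-1}$. On each support take a net of mesh $\epsilon/(4+2\sqrt{2K})$, which has $e^{O(N)}=e^{o(m)}$ points. A union bound, together with the first claim, gives $c_K=\epsilon/2$. The last claim follows from (3) and $|\zeta'-\zeta|=O(\sqrt m)$.

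*(E3).* Fix the sets. Given the earlier blocks, $\sqrt m\,\xi_s$ is the norm of a standard Gaussian matrix with at most $1+|T|+Sd$ rows and $d$ columns. Hence $\sqrt m\,\xi_s\le o(\sqrt m)+Z_s$, where $Z_s\ge0$ has conditional tail at most $e^{-u^2/2}$. For $\theta<1$ it follows that
$$E\exp\Big(\frac\theta2\sum_{i\le s}Z_i^2\Big)\le(1-\theta)^{-s}.$$
So $\sum_{i\le s}Z_i^2>2\delta s(1+\epsilon)m$ has probability $O(e^{-\theta(1+\epsilon)\delta sm})$. By (4), the first $s$ sets can be chosen in at most $e^{(\delta s+o(1))m}$ ways. Take $\theta(1+\epsilon)>1$.

*(E1).* Fix $\epsilon\in(0,1)$ and put $u=(1-\epsilon)\sqrt{2L}$. For a fixed unit vector $w_0$, the number of $j\notin T$ with $|\langle X_j,w_0\rangle|\ge u+1$ is binomial. Its mean is at least $m\mu^\epsilon$ for large $\mu$. So it is at least $m\mu^\epsilon/2$, except with probability $\exp(-m\mu^\epsilon/8)$.

This holds simultaneously on a $1/\mu$-net of the sphere, which has at most $(3\mu)^m$ points. With high probability $\|X\|\le3\sqrt p$. Then, if $|w-w_0|\le1/\mu$, at most $9p/\mu^2=9m/\mu$ indices have $|\langle X_j,w-w_0\rangle|>1$. Thus some $j\notin T$ has $|\langle X_j,w\rangle|\ge u$. ∎

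Until the end of the proof of Theorem 1, we fix an arbitrary sequence of realizations in these events and argue deterministically. Define
$$Q(w)=\min\{\mathcal P(b):\ b\in\mathbb R^{T^c},\ X_{T^c}b=w\}.$$

#### 3.2.3 Fitting a residual: upper bound

**Lemma 7.** *Uniformly in $w\in\mathbb R^m$, $Q(w)\le(1+o(1))\,U(|w|^2/m)$.*

*Proof.* Fix a small $\epsilon>0$. By (1), for each $D>0$ there is an $x(D)<H=\sqrt{2D}$ with
$$V(x)<(1+\epsilon)\,\tau(D)\,x(2H-x).$$
Both conditions are open in $D$. We can therefore choose $x(D)$ bounded below on compact subsets of $(0,\infty)$.

Given a residual $w$ with $|w|^2=mD$, take the column provided by (E1). Subtract $\pm x(D)X_j/\sqrt N$ from $w$, with the sign of $\langle X_j,w\rangle$. By (E2), $|X_j|^2\le(1+\epsilon)m$ for large $m$. The new variance $D'$ thus satisfies
$$D-D'\ge\frac{2(1-\epsilon)xH-(1+\epsilon)x^2}{N}\ge(1-3\epsilon)\frac{x(2H-x)}N .$$
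By concavity of $U$, the cost of this step is
$$\frac{V(x)}N\le\frac{1+\epsilon}{1-3\epsilon}\,\tau(D)(D-D')\le\frac{1+\epsilon}{1-3\epsilon}\,\big(U(D)-U(D')\big).$$

Now iterate. The variances decrease to zero, since the decrements are bounded below on compact sets. The costs telescope. The steps are bounded and have summable cost, so they are summable. Their sum $b$ solves $X_{T^c}b=w$. Subadditivity of $V$ bounds $\mathcal P(b)$ by the total cost. ∎

#### 3.2.4 Fitting a residual: lower bound and rigidity

**Lemma 8.** *Suppose $w\in F_0$, $|w|^2/m\to D\in(0,\infty)$, $X_{T^c}b=w$ and $\mathcal P(b)=O(1)$. Then $\|b\|_1=O(\sqrt N)$ and*
$$\liminf\mathcal P(b)\ge U(D).$$
*If $\mathcal P(b)\to U(D)$, then $D+|b|^2\to\mathcal R(g(D))$.*

*Proof.* It suffices to prove the claims along a further subsequence of any given subsequence.

**Step 1: the coefficient profile.** Let $b_{(1)}\ge b_{(2)}\ge\cdots$ be the moduli of the entries of $b$, extended by zeros. Put $x_m(u)=\sqrt N\,b_{(\lceil uN\rceil)}$ for $u>0$. Then
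$$\int V(x_m)=\mathcal P(b),\qquad\int x_m^2=|b|^2,\qquad\int x_m=\|b\|_1/\sqrt N .$$
Since $uV(x_m(u))\le\mathcal P(b)$, there are constants $u_0,C_1$ such that
$$x_m(u)\le C_1/u\quad(u\ge u_0),\qquad\int_{u_0}^\infty x_m\le C_1 .$$

For an integer $J\ge uN$, let $b^{>J}$ consist of the entries of rank above $J$. Cut it into consecutive blocks of size $d'=\lceil KN\rceil$. The first block has Euclidean norm at most $\sqrt{d'}\,b_{(J+1)}$. Each later block has Euclidean norm at most the $l_1$ norm of its predecessor divided by $\sqrt{d'}$. Hence (E2) gives
$$\frac{|Xb^{>J}|}{\sqrt m}\le\big(1+\sqrt{2K}+o(1)\big)\Big(\sqrt K\,x_m(u)+\frac1{\sqrt K}\int_u^\infty x_m\Big).\tag{5}$$

Take $u=u_0$, $K=1$ and $J=\lceil u_0N\rceil$. The top $J$ entries then have an image of norm $O(\sqrt m)$. By the lower bound in (E2), their Euclidean norm is bounded. Therefore $|b|=O(1)$ and $\|b\|_1=O(\sqrt N)$.

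By Helly's theorem we may assume that $x_m\to x$ pointwise, with $x$ nonincreasing. Some $l_2$ mass may escape to $u=0$, and some $l_1$ mass to $u=\infty$. Precisely, along a subsequence there are $A,\ell\ge0$ with
$$|b|^2\to A+\int_0^\infty x^2,\qquad\int_u^\infty x_m\to\ell+\int_u^\infty x\quad(u\ge u_0).$$
Moreover $\int_u^\infty x_m^2\to\int_u^\infty x^2$ for every $u>0$, by dominated convergence.

On $[u,\infty)$ with $u\ge u_0$ we have $V(x_m)\ge x_m\,V(C_1/u)/(C_1/u)$. Apply Fatou's lemma on $(0,u)$ and let $u\to\infty$ to get
$$\liminf\mathcal P(b)\ge\int_0^\infty V(x)+\kappa\ell.\tag{6}$$
In particular $\ell=0$ if $\kappa=\infty$, and in that case we read $\kappa\ell$ as $0$.

**Step 2: the multipliers.** With $V'$ the right derivative, set
$$\lambda(x)=V(x)-\tfrac12xV'(x),\qquad\nu(x)=\frac{V'(x)}{2x}\qquad(x>0),$$
and $\lambda(0)=\nu(0)=0$. Concavity shows that $\lambda$ is nondecreasing and that $V/2\le\lambda\le V$. For $x>0$ it also gives
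$$V(x')\le\lambda(x)+\nu(x)x'^2\quad\text{for all }x'\ge0,\text{ with equality at }x'=x.$$
Inserting this bound in the definition of $h$ and minimizing over $x'$ yields
$$h(\gamma)^2\le4\gamma^2\lambda(x)\nu(x)+2\gamma\lambda(x)\qquad\text{for all }\gamma,x>0.\tag{7}$$

In integrals over $u$, the functions $\lambda$ and $\nu$ are evaluated at $x(u)$, and integrands are zero where $x(u)=0$. For $\epsilon>0$ let
$$G(u)=\epsilon+\int_u^\infty\frac{x^2}{\lambda}.$$
Then $G(0)<\infty$, because $x^2/\lambda$ is at most a constant times $x^2+V(x)$. We claim that
$$\frac{D+A}{G(0)}+\int_0^\infty\frac{x^2}G\le2\int_0^\infty\lambda+\frac{2\ell^2}\epsilon.\tag{8}$$

**Step 3: proof of (8).** Fix a small rational $\delta$ and an integer $S$. Let $I_s$ be the $s$-th block of $d=\lceil\delta N\rceil$ entries in the ranking. Put
$$a_s=|b_{I_s}|,\qquad r_s=w-\sum_{i\le s}\tilde X_{I_i}b_{I_i}\in F_s,\qquad D_s=|r_s|^2/m .$$
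Pass to a subsequence on which all $a_s,D_s,\xi_s$ converge, and use the same letters for the limits. Then $D_0=D$, $a_1^2=A+\int_0^\delta x^2$, and $a_s^2=\int_{(s-1)\delta}^{s\delta}x^2$ for $s\ge2$.

Expand $|r_s|^2$, using (E2) and $r_{s-1}\in F_{s-1}$. With $\eta=2\sqrt{2\delta}$ we obtain
$$D_s\ge D_{s-1}-2a_s\xi_s\sqrt{D_{s-1}}+(1-\eta)a_s^2.\tag{9}$$
Since $\xi_1^2\le2\delta$, this gives $D_1\ge D+A-o_\delta(1)$ as $\delta\to0$.

Next, $r_S=Xb^{>Sd}+o(\sqrt m)$ by (E2). In (5), let $S\to\infty$ and then $K\to\infty$ to get
$$\limsup_{S\to\infty}D_S\le2\ell^2.\tag{10}$$

For $s\ge2$ put $G_s=G(s\delta)$ and $\lambda_s=\lambda(x((s-1)\delta))$. By monotonicity, $a_s^2\le\lambda_s(G_{s-1}-G_s)$. The Cauchy–Schwarz inequality and then (9) give
$$\frac{D_{s-1}}{G_{s-1}}\le\frac{(\sqrt{D_{s-1}}-a_s\xi_s)^2}{G_s}+\lambda_s\xi_s^2\le\frac{D_s}{G_s}-(1-\eta)\frac{a_s^2}{G_s}+\Big(\lambda_s+\frac{a_s^2}\epsilon\Big)\xi_s^2 ,$$
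where $G_1=G(\delta)$.

The weights $\chi_s=\lambda_s+a_s^2/\epsilon$ are nonincreasing for $s\ge2$. So (E3) and summation by parts give
$$\sum_{s=2}^S\chi_s\xi_s^2\le2\delta\Big(\chi_2+\sum_{s=2}^S\chi_s\Big)\le2\int_0^\infty\lambda+2\int_0^\delta\lambda+\frac{4\delta}\epsilon\int_0^\infty x^2 .$$
Sum the previous inequality over $2\le s\le S$, and use $\sum_{s=2}^Sa_s^2/G_s\ge\int_\delta^{S\delta}x^2/G$. Letting $S\to\infty$ with (10), and then $\delta\to0$, proves (8).

**Step 4: the lower bound.** If $\ell>0$, take $\epsilon=g_\infty:=2\ell/\kappa$. If $\ell=0$, set $g_\infty=0$ and let $\epsilon\downarrow0$, using monotone convergence. In that case (8) rules out $x\equiv0$. From now on $G(u)=g_\infty+\int_u^\infty x^2/\lambda$, and $g_0:=G(0)\in(0,\infty)$.

Combine (6), (8) and the identity $V(x)=\lambda+\nu x^2$:
$$\liminf\mathcal P(b)\ge\frac{D+A}{2g_0}+\int_0^\infty x^2\Big(\nu+\frac1{2G}\Big)du+\frac{\kappa\ell}2 .$$
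If $\ell>0$, the bound $h(\gamma)\le\kappa\gamma$ gives $\kappa\ell/2=\kappa^2g_\infty/4\ge W(g_\infty)$. If $\ell=0$, both sides vanish.

On $\{x>0\}$ substitute $\gamma=G(u)$, so that $|d\gamma|=(x^2/\lambda)\,du$. By (7), the integral is
$$\int_{g_\infty}^{g_0}\lambda\Big(\nu+\frac1{2\gamma}\Big)d\gamma\ge W(g_0)-W(g_\infty).$$
Hence, by (2),
$$\liminf\mathcal P(b)\ge\frac{D+A}{2g_0}+W(g_0)\ge U(D).$$

**Step 5: equality.** Suppose $\mathcal P(b)\to U(D)$. Then every inequality in Step 4 is an equality. So $A=0$ and $g_0=g(D)$. Also $h(\gamma)=\kappa\gamma$ on $(0,g_\infty)$. Finally, for almost every $\gamma\in(g_\infty,g_0)$, equality holds in (7) at $x=x(G^{-1}(\gamma))$.

For that fixed $x$, inequality (7) holds at every other value of $\gamma$. Its two sides therefore have the same derivative at the point of equality, whenever $h$ is differentiable there. This gives $hh'=4\gamma\lambda\nu+\lambda$, and so
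$$\lambda=h^2/\gamma-hh' .$$
The right side vanishes on $(0,g_\infty)$. Consequently
$$\lim|b|^2=\int_0^\infty x^2\,du=\int_{g_\infty}^{g_0}\lambda\,d\gamma=\int_0^{g_0}\Big(\frac{h^2}\gamma-hh'\Big)d\gamma=\mathcal R(g(D))-D.\qquad∎$$

#### 3.2.5 Adding the signal

*Proof of Theorem 1.* For $a\in\mathbb R^T$, extended by zeros, let
$$w(a)=y-X_Ta=r_0\zeta+X_T(\beta_T-a)\in F_0 .$$
By (E4), $|w(a)|^2/m=(1+o(1))R(a)$ uniformly in $a$.

Write $\hat\beta=(\hat a,\hat b)$ on $T$ and $T^c$. Then $\mathcal P(\hat b)=Q(w(\hat a))$, and $\hat a$ minimizes $\mathcal P(a)+Q(w(a))$. Lemma 7 gives
$$\mathcal P(\hat\beta)\le\min_a\{\mathcal P(a)+U(R(a))\}+o(1)\le U(\sigma^2+C^2)+o(1).\tag{11}$$

The sequence $R(\hat a)$ is bounded. Otherwise, for any fixed $D$, we could shrink $w(\hat a)$ and $\hat b$ by a common factor until the residual has variance $D$. This does not increase $\mathcal P$, so Lemma 8 would give $\liminf\mathcal P(\hat b)\ge U(D)$ along a subsequence. As $U$ is unbounded, this contradicts (11).

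Pass to a subsequence with $R(\hat a)\to D\ge\sigma^2$. Lemmas 7 and 8 give $\mathcal P(\hat b)\to U(D)$. Hence
$$\mathcal P(\hat\beta)=\mathcal P(\hat a)+U(R(\hat a))+o(1)=\min_a\{\mathcal P(a)+U(R(a))\}+o(1).\tag{12}$$
By Lemma 8 and (3), $|\langle\hat b,\beta_{T^c}\rangle|\le\|\hat b\|_1\|\beta_{T^c}\|_\infty\to0$. With $\hat g=g(R(\hat a))$, the last part of Lemma 8 now gives
$$R(\hat\beta)=R(\hat a)+|\hat b|^2+o(1)=\mathcal R(\hat g)+o(1).$$

It remains to identify $\hat g$. Let
$$\Phi^T_m(g)=\min_{a\in\mathbb R^T}\{\mathcal P(a)+R(a)/(2g)\}+W(g).$$
By (2), the minimum in (12) equals $\min\Phi_m^T$, and $\Phi_m^T(\hat g)\le\mathcal P(\hat a)+U(R(\hat a))$. So $\hat g$ minimizes $\Phi_m^T$ up to $o(1)$.

The function $\Phi_m^T$ is obtained from $\Phi_m$ by replacing $e_g(\sqrt N\beta_j)$ with $N\beta_j^2$ for $j\notin T$. Both functions are at least $\sigma^2/(2g)$ and have bounded minima. Their near-minimizers therefore exceed some fixed $g_1>0$. For large $m$, (3) gives $\sqrt N\|\beta_{T^c}\|_\infty\le h(g_1)$, so the two functions coincide on $[g_1,\infty)$.

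The sequence of realizations, the minimizers and the initial subsequence were arbitrary, so the theorem follows. ∎

*Proof of Corollary 2.* If $\beta$ has $k=o(N)$ nonzero entries, then
$$0\le\frac1{2gN}\sum_je_g(\sqrt N\beta_j)\le\mathcal P(\beta)\le V(1)\Big(\frac kN+C\sqrt{\frac kN}\Big)\to0 .$$
So $\Phi_m$ converges uniformly to $\sigma^2/(2g)+W(g)$, whose unique minimizer is $g(\sigma^2)$.

For $\gamma\le g$, Lemma 5 gives $(\gamma/g)h(g)\le h(\gamma)\le\sqrt{\gamma/g}\,h(g)$. Integrating,
$$D\le\mathcal R(g(D))\le2D.\tag{13}$$
Equality holds on the left exactly when $h$ is linear on $(0,g(D)]$. Since $h(g)/g$ decreases from $\kappa$, this means that $\kappa<\infty$ and $h(H/\kappa)\ge H$, where $H=\sqrt{2D}$. By the definition of $h$, the last inequality says that $V(x)\ge\kappa(x-x^2/(2H))$ for all $x>0$. As $V$ is nondecreasing, this is equivalent to $V\ge\kappa M_H$. Take $D=\sigma^2$. ∎

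*Proof of Corollary 3.* Here $\rho n\to\infty$ and $|\beta|^2\to1$ in probability, so Theorem 1 applies conditionally on $\beta$.

For finite $t$, the law of large numbers gives $N^{-1}\sum_je_g(\sqrt N\beta_j)\to tEe_g(B/\sqrt t)$, since $0\le e_g(y)\le y^2$. For $t=\infty$ the same sum tends to $1$, because $e_g(y)=y^2$ for $|y|\le h(g)$. The sums are monotone in $g$ and their limits are continuous, so the convergence is locally uniform. Near-minimizers of $\Phi_m$ stay in a compact set, because $\Phi_m(g)\ge\sigma^2/(2g)+W(g)$. They therefore converge to $g_*$.

Let $g_1,g_2$ minimize $\Phi^t$ at noise levels $\sigma_1<\sigma_2$. Adding the two optimality inequalities gives $g_1\le g_2$. So the minimizer can fail to be unique for only countably many $\sigma$. The claim for $t=\infty$ follows from (2) and (13). ∎

### 3.3 Optimal Risk Curves: Formulae

For $0<t<\infty$ let
$$\Psi(v)=E\min\Big(t,\frac{B^2}{2v}\Big)+\frac{\sigma^2}{2v}+\frac12\log v .$$
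By the argument just given, $\Psi$ has a unique minimizer $v_*$ for all but countably many $\sigma$.

**Theorem 4.** *In MiSpaR, assume (A1), $\sigma>0$ fixed and $t_m\to t\in(0,\infty)$. Suppose that $\Psi$ has a unique minimizer $v_*$.*

1. *Interpolation with $V=M_\omega$ and $\omega=\sqrt{2v_*}$ has $R(\hat\beta)\to v_*$.*
2. *If the features are presented in uniformly random order, every estimator $\tilde\beta(X,y)$ has $\liminf ER(\tilde\beta)\ge v_*$.*

The random order does not affect the interpolator. It only prevents an estimator from being told which $n$ features matter. The optimal knee depends on $t$, $\sigma$ and the law of $B$ through $v_*$.

The Bayes risk in part 2 is known for binary signals [20] and for finitely supported priors [21], in certain ranges of sparsity. We include a proof for our range. It is also known that a good estimator can be turned into an interpolator by fitting its residual in a second stage [22]. The point of part 1 is that minimizing a single separable penalty under the constraint $Xb=y$ already achieves the optimum.

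For illustration, take $B=\pm1$.

**Case 1: the $l_1$ penalty.** Put $D=g^2/2$. The stationarity condition for $\Phi^t$ is $D=\sigma^2+\min(1,2tD)$, and it has a unique solution. The limiting risk is $\sigma^2/(1-2t)$ for $t<1/(2+2\sigma^2)$, and $1+\sigma^2$ beyond that point. For small $\sigma$ the window closes at $\log\mu\approx\alpha/(2\rho)$, in agreement with [1].

**Case 2: the MCP with knee $\sqrt2\sigma$.** The only candidates for $v_*$ are $\sigma^2$ and $1+\sigma^2$. Comparing the values of $\Psi$ shows that $v_*=\sigma^2$ whenever $t<\frac12\log(1+\sigma^{-2})$. Thus interpolation attains the noise floor throughout the window
$$\log\mu<(1-\epsilon)\,\frac{\alpha}{2\rho}\log\Big(1+\frac1{\sigma^2}\Big),\qquad\epsilon>0\text{ fixed}.$$
For $t>\frac12\log(1+\sigma^{-2})$, part 2 shows that no estimator asymptotically beats the zero predictor.

### 3.4 Optimal Risk Curves: Derivation

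*Proof of part 1.* For $V=M_\omega$ we have $\mathcal R(\omega)=\omega^2/2=v_*$. By Corollary 3, it suffices to show that $g=\omega$ is the unique minimizer of $\Phi^t$. Put $v=h(g)^2/2$, so that $g=\omega$ corresponds to $v=v_*$.

For $g\ge\omega$, the function $(x-y)^2+2gM_\omega(x)$ is concave on $[0,\omega]$. It follows that $e_g(y)=\min(y^2,g\omega)$. Also $v=g\omega/2$ and $W(g)=\frac\omega4(1+\log(g/\omega))$. Hence
$$\Phi^t(g)=\frac\omega2\Psi(v)+\text{const},$$
and on $[\omega,\infty)$ this is minimized only at $g=\omega$.

For $g<\omega$ we have $h(g)=g$, $v=g^2/2$ and $W(g)=g/4$. The function $g\mapsto e_g(y)/(2g)$ is nonincreasing and locally Lipschitz, and it equals $y^2/(2g)$ when $|y|<g$. Therefore, almost everywhere,
$$\frac{d\Phi^t}{dg}\le-\frac{\sigma^2+E[B^2;B^2<2tv]-v}{2g^2}=\frac{v^2}{g^2}\Psi'(v).$$
Change variables to $v$ and integrate by parts, with $\Delta=\Psi-\Psi(v_*)\ge0$:
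$$\Phi^t(\omega)-\Phi^t(g)\le\int_v^{v_*}\frac{\sqrt{2u}}4\Psi'(u)\,du=-\frac{\sqrt{2v}}4\Delta(v)-\int_v^{v_*}\frac{\Delta(u)}{4\sqrt{2u}}\,du<0.\qquad∎$$

*Proof of part 2.* Put $k=\rho n$ and $L'=\log(p/k)$. Then $k=o(m)$ and $kL'/m\to t$. Keep the prior fixed, and let $I_{m'}=I(\beta;y\mid X)$ be the mutual information with $m'=\lceil xm\rceil$ measurements, where $x\ge1$ is fixed. We first show that
$$\frac{I_{m'}}m\to i(x):=\min_{v>0}\Big\{E\min\Big(t,\frac{xB^2}{2v}\Big)+\frac x2\Big(\frac{\sigma^2}v+\log\frac v{\sigma^2}-1\Big)\Big\}.\tag{14}$$
We use the identity
$$\log\Big(1+\frac e{\sigma^2}\Big)=\min_{v>0}\Big\{\frac{\sigma^2+e}v+\log\frac v{\sigma^2}-1\Big\}\qquad(e\ge0).\tag{15}$$
It shows that
$$i(x)=\min_{\theta\ge0}\Big\{tP(|B|>\theta)+\frac x2\log\Big(1+\frac{E[B^2;|B|\le\theta]}{\sigma^2}\Big)\Big\}.\tag{16}$$
If $v_x$ is a minimizer in (14), then $\theta_x=\sqrt{2tv_x/x}$ is a minimizer in (16), and $v_x=\sigma^2+E[B^2;|B|\le\theta_x]$.

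*Upper bound in (14).* Form $\bar\beta$ as follows. Set to zero the entries with $|B_j|\le\theta_x$. Quantize the other $B_j$ to a fixed finite set, with mean squared error at most $\epsilon$. Summing the entropies of the coordinates bounds the entropy of $\bar\beta$ by $kL'P(|B|>\theta_x)+O(k)$.

The Gaussian maximum entropy bound gives
$$I(\beta;y\mid X,\bar\beta)\le\frac{m'}2\log\Big(1+\frac{E|\beta-\bar\beta|^2}{\sigma^2}\Big)\le\frac{m'}2\log\frac{v_x+\epsilon}{\sigma^2}.$$
Add the two bounds and let $\epsilon\to0$.

*Lower bound in (14).* The information $I_{m'}$ is the average over $\beta$ of the nonnegative divergence
$$\mathcal K(\beta)=-\frac{m'}2\log(2\pi e\sigma^2)-E\big[\log f(y\mid X)\mid\beta\big].$$
Here $f(y\mid X)=E_{\beta'}\varphi_{\sigma^2}(y-X\beta')$, where $\beta'$ is an independent copy of $\beta$ and $\varphi_u$ is the $N(0,uI)$ density.

Fix $\beta$ with support $\Gamma$ of size at most $2k$, which holds with probability tending to one. Then $y$ is independent of $X_{\Gamma^c}$. By Jensen's inequality we may average $f$ over $X_{\Gamma^c}$ inside the logarithm. This replaces $\varphi_{\sigma^2}(y-X\beta')$ by $\varphi_u(y-X_\Gamma\beta'_\Gamma)$, with $u=\sigma^2+|\beta'_{\Gamma^c}|^2$.

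For every $u$ we have $\varphi_u(w)\le(2\pi e|w|^2/m')^{-m'/2}$. Let $\Lambda=\Gamma\cap\operatorname{supp}\beta'$, and let $s$ be the least singular value of $[X_\Gamma,z]$. Then
$$|y-X_\Gamma\beta'_\Gamma|^2\ge s^2\big(\sigma^2+|\beta_{\Gamma\setminus\Lambda}|^2\big).$$
Because of the random order, a given $\Lambda$ has probability at most $(k/p)^{|\Lambda|}$. There are at most $2^{2k}$ possible sets $\Lambda$. Therefore
$$\mathcal K(\beta)\ge\min_{\Lambda\subset\Gamma}\Big\{L'|\Lambda|+\frac{m'}2\log\Big(1+\frac{|\beta_{\Gamma\setminus\Lambda}|^2}{\sigma^2}\Big)\Big\}-2k\log2+\frac{m'}2E\log\frac{s^2}{m'} .$$

The last term is at least $-o(m)$. Indeed, $s^2/m'\to1$ in probability, and $E[\sqrt{m'}/s]\le em'/(m'-2k-1)$ by [23, Proposition 10.2]. The latter bound makes the negative part of the logarithm uniformly integrable.

By (15) and the law of large numbers, the minimum over $\Lambda$, divided by $m$, tends to $i(x)$ in probability. Since $\mathcal K\ge0$, Fatou's lemma completes the proof of (14).

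*From information to risk.* Let $\tilde\beta$ be computed from the first $m$ measurements. It predicts each later measurement with mean squared error $ER(\tilde\beta)$. The chain rule and the maximum entropy bound give
$$I_{m'}-I_m\le\frac{m'-m}2\log\frac{ER(\tilde\beta)}{\sigma^2}.$$
On the other hand, using $\theta_x$ in (16) at the point $1$ gives
$$i(x)-i(1)\ge\frac{x-1}2\log\frac{v_x}{\sigma^2}.$$
Hence $\liminf ER(\tilde\beta)\ge v_x$ for every $x>1$. The $v_x$ lie in $[\sigma^2,1+\sigma^2]$, and at $x=1$ the function minimized in (14) is $\Psi$ plus a constant. Uniqueness of its minimizer therefore gives $v_x\to v_*$ as $x\downarrow1$. ∎
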